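# High-dimensional covariance regression with an unknown sparse mean and the size of phantom co-expression QTL effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance regression relates the covariance matrix of $p$ responses to $q$ subject-level covariates, but the high-dimensional theory for the linear model treats the mean as known. In this paper, we determine what is lost when the mean of each response depends on $k$ unknown covariates. We construct bounded, uncorrelated covariates for which weak mean effects cannot be told apart from a covariate effect on the covariance. In co-expression quantitative trait locus (QTL) studies, this is a phantom signal that grows with the number of genes.

Suppose there are $n$ subjects, the error vectors are sub-Gaussian, $q\ge\max(n^4,p)$ and $\log q=o(\sqrt n)$. For bounded, uncorrelated, sub-Gaussian covariates and $p\ge\log^3q$, the minimax rate in spectral norm is $\sqrt{p/n}+k\sqrt{p\log q}/n$ whenever this quantity is small, and a polynomial-time algorithm attains it. In Frobenius norm, with $s$ nonzero coefficients on $r$ covariates and $rk\log q\log^3n=o(n)$, the unknown mean adds the unavoidable term $\sqrt{\min(s,p)}\,k\log q/n$ to the known-mean bound. An exhaustive-search estimator that adjusts all responses jointly attains this for every bounded design whose covariance eigenvalues are bounded below. Estimators that treat one pair of responses at a time pay $\sqrt s$ in place of $\sqrt p$ when $2p\le s\le\min\{p^2,\,pn/(k\log q)\}$.

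## 1 Introduction

A genetic variant can change the mean expression of a gene, and it can change the covariance between two genes. A variant of the second kind is a co-expression QTL. To find such variants, one removes the mean effects and studies products of residuals. Any mean effect that escapes the first step remains in these products. For a single trait, geneticists have observed that mean effects of linked variants can appear as interactions or as effects on the variance (Wood et al., 2014; Ek et al., 2018). A co-expression study involves many genes, so it matters how these errors accumulate over a matrix.

Kim and Zhang (2024) modeled the covariance matrix as a linear function of high-dimensional covariates. They obtained the rate $\sqrt{s\log(pq)/n}$ for a sparse group lasso estimator, a spectral norm bound for the baseline covariance, and confidence intervals of length $O(n^{-1/2})$. Their analysis takes the mean as known and regards the extension to an estimated mean as routine. Their later work considers a Cholesky parametrization (Kim and Zhang, 2026).

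Other authors have studied the mean adjustment directly. Cai et al. (2013) and Chen et al. (2016) gave sparsity conditions under which it is harmless for a constant precision matrix. Tan et al. (2024) corrected the residual covariance in multi-task regression, using a Gaussian design with known covariance. Wang et al. (2008) found the effect of a rough mean on a scalar variance function, and Chen (2026) characterized the covariance functionals identified by least squares residuals.

Closest to our problem are the lower bounds for scalar quantities in sparse regression. A sparse signal can be exchanged for noise variance (Ingster et al., 2010). This produces an error of order $k\log q/n$ in a precision matrix entry (Ren et al., 2015) or in the proportion of explained variance (Verzelen and Gassiat, 2018). For the spectral norm of a $p\times p$ matrix, entrywise bounds of this size leave the whole range from $k\log q/n$ to $pk\log q/n$ open. To our knowledge, the dependence on $p$ has not been determined, even for a covariance that does not vary with the covariates.

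We show that the dependence is $\sqrt p$. Our lower bound uses many covariates, each with a weak effect on a random set of about $\sqrt{p\log q}$ genes. Their combined effect imitates a single co-expression QTL with spectral norm of order $k\sqrt{p\log q}/n$. Our upper bounds rest on the complementary fact that effects shared more widely can be found by pooling genes. For sub-Gaussian errors, sufficiently large $q$, and the sparsity ranges given in Section 4, the terms contributed by the unknown mean are as follows.

| Loss | Covariates | Lower bound | Upper bound |
|---|---|---|---|
| Frobenius | bounded | $\sqrt{\min(s,p)}\,k\log q/n$ | the same |
| Spectral, $\log^3q\le p\le n$ | bounded, uncorrelated, sub-Gaussian | $k\sqrt{p\log q}/n$ | the same |
| Spectral, $\log q\le p\le n$, $r$ fixed | bounded | $k\sqrt{p\log q}/n$ | $k\sqrt p\log q/n$ |

Section 2 describes the model and the least favorable design, and Section 3 presents the estimators. Section 4 gives the lower bounds, the convergence rates and their consequences for inference. Section 5 discusses limitations. The proofs are in the Supplementary Materials.

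## 2 Covariance Regression Models with Unknown Means

We first fix notation. For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $B_{\cdot j}$ is the $j$th column. For symmetric $B$, put $|B|=(B^2)^{1/2}$. Write
$$L=\log q,\qquad \rho=kL/n.$$
Limits are taken as $n\to\infty$, and the other dimensions may depend on $n$. Throughout, $p\ge2$, $k\ge1$, $q\ge\max(n,p)$, $L=o(\sqrt n)$ and $\rho\le1$.

We observe i.i.d. pairs $(y_i,x_i)\in\mathbb R^p\times\mathbb R^q$ with
$$y_i=\beta_0+\Gamma x_i+z_i,\qquad \mathbb E(z_i\mid x_i)=0,\qquad \operatorname{Cov}(z_i\mid x_i)=\Sigma(x_i)=B_0+\sum_{l=1}^qx_{il}B_l. \tag{1}$$
This is the model of Kim and Zhang (2024), except that $A=(\beta_0,\Gamma)$ is unknown. Set $x_{i0}=1$ and $X_i=(1,x_i^\top)^\top$. Stacking the subjects in rows gives $Y=XA^\top+Z$.

Let $\tilde X=(\tilde x_{il})$ be the $n\times q$ matrix of covariates centered at their sample means, and let $\hat\Theta=\tilde X^\top\tilde X/n$. Put $W_0=I$ and $W_l=\operatorname{diag}(\tilde x_{1l},\dots,\tilde x_{nl})$. With a known mean, moment estimators of the $B_l$ are functions of the design and of
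$$S_l=n^{-1}Z^\top W_lZ,\qquad l=0,\dots,q. \tag{2}$$

All our lower bounds use one design. Let $w_1,\dots,w_q$ be independent uniform signs, and set
$$x_1=w_1,\qquad \iota=(1+x_1)/2,\qquad x_l=\iota w_l\quad(l\ge2). \tag{3}$$
Thus the other variants vary only among carriers of the first. The covariates are centered and uncorrelated, with variances $1$ or $1/2$.

For a positive semidefinite $\Phi$, the covariance function $\Sigma(x)=I+\iota\Phi$ has the form (1), with
$$B_0=I+\Phi/2,\qquad B_1=\Phi/2,\qquad B_l=0\quad(l\ge2). \tag{4}$$
We will find large matrices $\Phi$ for which (4), with zero mean, is indistinguishable from a sparse mean with $\Sigma(x)\equiv I$.

## 3 Estimation

Our first procedure chooses a sparse mean whose residual matrix behaves like noise when responses are combined. Constraining residual correlations is the idea of the Dantzig selector (Candès and Tao, 2007). Here the constraints couple the responses.

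Let $\mathcal V_t$ be the set of vectors $Xv$ for which $v$ has at most $t$ nonzero slopes, and let $C_0$ be a large constant. For $R\in\mathbb R^{n\times p}$, the first requirement is
$$\|R^\top f\|_\infty\le C_0\sqrt{tL}\,\|f\|_2,\qquad \|R^\top W_lf\|_2\le C_0\sqrt{tL+p}\,\|f\|_2 \tag{5}$$
for all $t\ge1$, $f\in\mathcal V_t$ and $0\le l\le q$. The second is
$$\Big|\sum_{i,j}f_iU_{ij}R_{ij}\Big|\le C_0\sqrt{(k+rt)L/n}\;\|f\|_2\|U\|_F \tag{6}$$
for all $t\ge1$, $f\in\mathcal V_{2k}$ and $U=\tilde Xb$, where $b\in\mathbb R^{q\times p}$ has at most $t$ nonzero entries, lying in at most $2r$ rows.

Choose $\hat A$, with at most $k$ nonzero slopes per row, so that $\hat Z=Y-X\hat A^\top$ satisfies (5) and (6). If this is impossible, require only (5). If that also fails, take $\hat A=0$. Define $\hat S_l$ by (2) with $\hat Z$ in place of $Z$.

For Frobenius loss, let $(\hat B_1,\dots,\hat B_q)$ minimize
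$$\sum_{i=1}^n\Big\|\hat z_i\hat z_i^\top-\sum_{l=1}^q\tilde x_{il}B_l\Big\|_F^2 \tag{7}$$
over symmetric tuples with at most $r$ nonzero matrices and $s$ nonzero entries. For spectral loss, minimize instead
$$\max_{1\le l\le q}\Big\|\hat S_l-\sum_{l'=1}^q\hat\Theta_{ll'}B_{l'}\Big\|_2 \tag{8}$$
over the same tuples.

These estimators involve an exhaustive search. For uncorrelated covariates, the following polynomial-time procedure is available. It removes individual effects first and shared effects afterwards, a decomposition related to that of Jalali et al. (2010).

**Algorithm 1** (Covariance regression with screening for shared mean effects)

*Input:* $k$, a lasso penalty $C_0\sqrt{L/n}$, and thresholds $\tau_1=C_1L\sqrt{pL}/n$ and $\tau_2=C_2\sqrt{pL}/n$. Form eight disjoint folds of $\lfloor n/8\rfloor$ subjects.

- **Step 1.** On one fold, run the lasso for each response and keep the $k+1$ coefficients of largest magnitude. Call the result $\hat A$, and set $\mathcal H=\emptyset$.
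- For $\tau=\tau_1$ and then $\tau=\tau_2$:
  - **Step 2.** On each of two new folds, average $x_{il}(y_i-\hat AX_i)$, obtaining $\hat c_l,\hat c_l'\in\mathbb R^p$. Add to $\mathcal H$ every $l\in\{0,\dots,q\}$ with $\hat c_l^\top\hat c_l'\ge\tau$.
  - **Step 3.** On a new fold, regress all residuals on the covariates in $\mathcal H$ by least squares. Add the fitted coefficients to $\hat A$.
- **Step 4.** On the last fold, put $\hat z_i=y_i-\hat AX_i$ and return $\hat B_l=\sum_ix_{il}\hat z_i\hat z_i^\top/\sum_ix_{il}^2$ for $0\le l\le q$.

## 4 Theoretical Properties

We give the lower bounds first, then the rates of the estimators, and then the consequences for confidence intervals. Fix $\phi_0\ge2$ and $K\ge2$. Positive constants $c,C$ depend only on these two numbers.

**Assumption 1.** $\mathbb Ex_i=0$, $\|x_i\|_\infty\le1$ and $\lambda_{\min}(\mathbb Ex_ix_i^\top)\ge1/\phi_0$.

**Assumption 2.** Model (1) holds with $B_0-\sum_{l\ge1}|B_l|$ positive definite. Each row of $\Gamma$ has at most $k$ nonzero entries. At most $r\ge1$ of $B_1,\dots,B_q$ are nonzero, and together they have at most $s\ge4$ nonzero entries.

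**Assumption 3.** $\mathbb E\{\exp(u^\top z_i)\mid x_i\}\le\exp(K^2\|u\|_2^2/2)$ for all $u$.

Some results use one more condition.

**Assumption 4.** $\mathbb Ex_ix_i^\top$ is diagonal, and $\mathbb E\exp(v^\top x_i)\le\exp(K^2\|v\|_2^2/2)$ for all $v$.

Assumption 1 and the positivity condition are those of Kim and Zhang (2024). We leave $B_0$ free of sparsity constraints, although in our constructions it equals $I+B_1$. Assumption 3 is stronger than their entrywise tail condition, so our lower bounds also hold under theirs.

### 4.1 Lower bounds

Let $\mathcal P$ be the set of distributions that satisfy Assumption 2 and have design (3), Gaussian errors and $I\preceq\Sigma(x)\preceq2I$. They satisfy all four assumptions, and their covariate distribution is known.

Call an estimator *pairwise* if $\hat B_{1,jj'}$ depends only on $(X,Y_{\cdot j},Y_{\cdot j'})$. Gene-by-gene mean adjustment followed by a separate regression for each product is of this form.

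**Theorem 1.** *Suppose $k\le q^{1/4}$. The following hold for all large $n$.*

*(1) For every estimator,*
$$\sup_{P\in\mathcal P}P\Big\{\|\hat B_1-B_1\|_F\ge c\sqrt{\min(s,p)}\,\frac{k\log q}{n}\Big\}\ge\frac14 .$$

*(2) If $2p\le s\le\min(p^2,p/\rho)$, every pairwise estimator satisfies this inequality with $\sqrt s$ in place of $\sqrt{\min(s,p)}$.*

Part (1) adds up separate errors of the known scalar order. Such a construction gives only $k\log q/n$ in spectral norm. The next theorem shows that the errors can also align.

**Theorem 2.** *Suppose $s\ge p^2$, $L\le p\le n$, $k\sqrt p\le q^{1/4}$ and $k\sqrt{pL}\le n$.*

*(1) For all large $n$ and every estimator,*
$$\sup_{P\in\mathcal P}P\Big\{\|\hat B_1-B_1\|_2\ge c\Big(\sqrt{\frac pn}+\frac{k\sqrt{p\log q}}{n}\Big)\Big\}\ge\frac14 .$$
*The same holds for $B_0$.*

*(2) Suppose also that $k\ge\sqrt{np/L}$. For every estimator there is $P\in\mathcal P$ under which the expected fraction of off-diagonal entries of $B_1$ estimated with error at least $ck\sqrt{L/p}/n$ is at least $1/2-o(1)$.*

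In both theorems, the condition involving $q^{1/4}$ follows from the others when $q\ge n^4$.

### 4.2 Convergence rate

The next two theorems hold with probability tending to one, uniformly over the stated classes. The tuning constants $C_0,C_1,C_2$ are chosen sufficiently large, in that order.

**Theorem 3.** *Suppose Assumptions 1–3 hold.*

*(1) The jointly adjusted moments satisfy, for all $0\le l\le q$,*
$$\|\hat S_l-S_l\|_F\le C\big(\sqrt p\,\rho+p\sqrt{\rho/n}\big),\qquad \|\hat S_l-S_l\|_2\le C\big(\sqrt p\,\rho+p/n\big).$$

*(2) If $r\rho\log^3n\to0$, estimator (7) satisfies*
$$\Big(\sum_{l=1}^q\|\hat B_l-B_l\|_F^2\Big)^{1/2}\le C\Big\{\sqrt{\frac{s\log q}{n}}+\sqrt{\min(s,p)}\,\frac{k\log q}{n}\Big\}.$$

*(3) If $r\rho\log^3n\to0$ and $p\le n$, estimator (8) satisfies*
$$\max_{l\ge1}\|\hat B_l-B_l\|_2\le C\sqrt r\,\big\{\sqrt{(p+L)/n}+\sqrt p\,\rho\big\}.$$

The first term in part (2) is the known-mean bound of Kim and Zhang (2024), and the second matches Theorem 1(1). Theorem 1(2) shows that pooling responses is necessary to obtain the second term when $s/p$ is large.

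**Theorem 4.** *Suppose Assumptions 1–4 hold, $p\ge L^3$, and $p+k\sqrt{pL}\le cn$ for a sufficiently small $c$. Then Algorithm 1 satisfies*
$$\max_{0\le l\le q}\|\hat B_l-B_l\|_2\le C\Big(\sqrt{\frac pn}+\frac{k\sqrt{p\log q}}{n}\Big).$$

Theorem 4 places no restriction on $r$ or $s$. It matches Theorem 2, including the logarithm. Comparing the upper and lower bounds gives two sharp thresholds.

**Corollary 1.**

*(1) Suppose $k\le q^{1/4}$ and $r\rho\log^3n\to0$. The Frobenius rate $\sqrt{s\log q/n}$ is uniformly attainable under Assumptions 1–3 if and only if*
$$k=O\big(\sqrt{n\max(1,s/p)/\log q}\big).$$

*(2) Suppose $s\ge p^2$, $q\ge n^4$ and $L^3\le p\le n$. Under Assumptions 1–4, $B_1$ has a uniformly consistent estimator in spectral norm if and only if*
$$p+k\sqrt{p\log q}=o(n).$$

For necessity in part (2), apply Theorem 2 with $k$ replaced by $\min(k,\lfloor n/\sqrt{pL}\rfloor)$.

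As an example, take $q=n^4$, $p\asymp n^{1/2}$ and $k\asymp n^{3/4}$ under Assumption 4. The lasso estimates every gene's mean consistently, and $B_1$ would be consistently estimable if the means were known. Nevertheless, no estimator of $B_1$ is uniformly consistent in spectral norm.

### 4.3 Statistical inference

Kim and Zhang (2024) prove coverage for individual coefficients and report average coverage in their simulations. With an unknown mean, these two criteria have different thresholds. By *average coverage* we mean the expected fraction of the off-diagonal entries of $B_1$ that are covered.

**Theorem 5.** *Fix $0<\alpha<1/2$.*

*(1) If $k\le q^{1/4}$, any interval for $B_{1,12}$ with coverage $1-\alpha$ throughout $\mathcal P$ has length at least $\rho/32$ with probability at least $1-2\alpha-o(1)$, under some $P\in\mathcal P$.*

*(2) Suppose Assumptions 1–3 hold, the covariates are uncorrelated and $k\log q\le\sqrt{np}$. For some constant $C_\alpha$, the intervals $\hat S_{1,jj'}/\hat\Theta_{11}\pm C_\alpha/\sqrt n$ have average coverage at least $1-\alpha$ for all large $n$.*

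*(3) Suppose $s\ge p^2$, $q\ge n^4$, $L\le p=o(\sqrt n)$ and $k\sqrt{\log q}/\sqrt{np}\to\infty$. Then any intervals of length $O(n^{-1/2})$ have average coverage at most $1/2+o(1)$ under some $P\in\mathcal P$.*

Under these conditions, a prespecified pair requires $k=O(\sqrt n/\log q)$ for an interval of parametric length. For a typical pair, the threshold is larger by a factor $\sqrt p$, up to $\sqrt{\log q}$.

## 5 Discussion

Design (3) has uncorrelated but dependent covariates, and we do not claim the lower bounds for $B_1$ under independence. For the baseline covariance, no dependence is needed. If all covariates are independent signs and we take $\iota\equiv1$, the proof of Theorem 2(1) applies with $\Sigma(x)\equiv B_0=I+\Phi$. In their common range, Theorems 2 and 4 therefore also give the spectral minimax rate for the error covariance in ordinary sparse multivariate regression.

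Our lower bounds concern very large covariate sets, as in a genome-wide search. They do not cover analyses restricted to a few local variants, such as the data example of Kim and Zhang (2024). We have not optimized the exponent in $q^{1/4}$.

Two gaps remain. For correlated covariates and fixed $r$, the spectral bounds differ by at most $\sqrt{\log q}$. We also do not know whether the Frobenius bound of Theorem 3 can be attained in polynomial time. Our procedures take the sparsity levels and the constants $K,\phi_0$ as inputs, and we have not studied data-driven tuning.

## Supplementary Materials

### S1 Mean effects that imitate covariance effects

Let $H\le\min(q^{1/4},2n/L)$. Fix $H$ disjoint blocks of $M=\lfloor(q-1)/H\rfloor$ indices in $\{2,\dots,q\}$, and draw $J_h$ uniformly from block $h$. Let $\theta_1,\dots,\theta_H$ be i.i.d. random vectors, and put $\Phi=\sum_h\theta_h\theta_h^\top$. These draws are independent of each other and of $X$, and are shared by all subjects.

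Under design (3), consider
$$P_0:\ y_i\sim N\Big(\sum_hx_{iJ_h}\theta_h,\ I\Big),\qquad P_1:\ y_i\sim N(0,\ I+\iota_i\Phi).$$
Here $P_0$ and $P_1$ denote the laws of $(X,Y)$ after the $J_h$ and $\theta_h$ are integrated out.

**Lemma 1.** *Let $T=\theta^\top\theta'$ for two independent copies of $\theta_1$. If $0\le T\le1/2$ and $\mathbb Ee^{nT}\le q^{1/8}$, then*
$$\operatorname{TV}(P_0,P_1)\le C(q^{-1/16}+L/\sqrt n)=o(1).$$

*Proof.* Condition on $\iota_1,\dots,\iota_n$. Noncarriers have the same law under both models and can be discarded. For the $m\le n$ carriers, the columns $w_l\in\mathbb R^m$, $l\ge2$, consist of independent signs. Their response matrices under the two models are
$$\sum_hw_{J_h}\theta_h^\top+\Xi\qquad\text{and}\qquad\sum_hg_h\theta_h^\top+\Xi,$$
where $\Xi$ and the $g_h$ are independent standard Gaussian arrays.

Replace the summands one at a time. At each replacement, the other summands and their covariate blocks are independent of the current ones and of $\Xi$. Including them cannot increase total variation. It therefore suffices to bound the distance for one block and multiply by $H$.

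Let $\varphi_D$ be the density of $D+\Xi$. We use the identity
$$\int\varphi_D\varphi_{D'}/\varphi_0=\exp\langle D,D'\rangle. \tag{S1}$$

First replace $w_J$ by an unobserved independent sign vector. This is a soft-covering step in the sense of Wyner (1975). Put $f_w=\mathbb E_\theta\varphi_{w\theta^\top}$. Given the block, the response density changes from $M^{-1}\sum_lf_{w_l}$ to $\mathbb E_wf_w$. By the variance bound for an average and Cauchy–Schwarz,
$$\int\mathbb E\Big|\frac1M\sum_lf_{w_l}-\mathbb E_wf_w\Big|
\le\int\Big(\frac{\mathbb E_wf_w^2}{M}\Big)^{1/2}
\le\Big(\frac1M\,\mathbb E_w\!\int\frac{f_w^2}{\varphi_0}\Big)^{1/2}
=\Big(\frac{\mathbb Ee^{mT}}{M}\Big)^{1/2}.$$
Since $M\ge q/(2H)$, these errors sum to at most $\sqrt2H^{3/2}q^{-7/16}\le\sqrt2q^{-1/16}$.

Next replace the unobserved sign vector by a Gaussian vector. By (S1), the squared $L^2(\varphi_0)$ distance between the two likelihood ratios is
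$$\mathbb E\big\{(\cosh T)^m-2e^{mT^2/2}+(1-T^2)^{-m/2}\big\}\le\mathbb E\big(nT^4e^{nT^2}\big).$$
The inequality uses $\cosh T\le e^{T^2/2}$ and $-\log(1-T^2)\le T^2+T^4$.

Write $a=nT\le n/2$. If $a\le4L$, then $a^4e^{a^2/n}\le CL^4$. If $a>4L$, then $a^4e^{a^2/n}\le Ce^{3a/4}\le Ce^a/q$. The last expectation is thus at most $CL^4/n^3$. Total variation is bounded by the $L^2(\varphi_0)$ distance, so these errors sum to at most $CHL^2n^{-3/2}\le CL/\sqrt n$. ∎

### S2 Proof of Theorem 1

For two responses, apply Lemma 1 with $H=k$ and the deterministic vectors $\theta_h=\{L/(16n)\}^{1/2}(1,1)^\top$. Then $nT=L/8$. The off-diagonal entry of $B_1$ is $0$ under $P_0$ and $\rho/32$ under $P_1$.

(1) Take $N=\lfloor\min(s/4,p/2)\rfloor$ disjoint pairs of responses. Independently for each pair, choose one of the two models by a fair coin, with fresh indices $J_h$. Make any remaining responses standard normal noise. Every resulting distribution belongs to $\mathcal P$.

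Given $X$, the pairs and their coins are independent. Hence any rule, even one using all responses, guesses a given coin wrongly with probability at least $1/2-o(1)$. The fraction of wrong guesses lies in $[0,1]$, so it is at least $1/4$ with probability at least $1/3-o(1)$.

Round each estimated entry to the nearer of $0$ and $\rho/32$. A wrong guess entails an error of at least $\rho/64$. Thus $\|\hat B_1-B_1\|_F\ge\sqrt N\rho/128$ with probability at least $1/3-o(1)$ under the prior.

(2) Put $d=\lfloor s/p\rfloor\in[2,p]$, and form $\lfloor p/d\rfloor$ disjoint groups of $d$ responses. Under the first hypothesis, $\Sigma(x)\equiv I$ and every response has the same mean $\{L/(16n)\}^{1/2}\sum_{h\le k}x_{J_h}$. Under the second, the mean is zero and $\Phi$ is block diagonal, with a block $(\rho/16)\mathbf 1\mathbf 1^\top$ for each group. This $\Phi$ has at most $s$ nonzero entries and norm $d\rho/16\le1$, so both hypotheses are supported on $\mathcal P$.

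There are at least $s/8$ ordered pairs of distinct responses within groups. For each pair, the two laws of $(X,Y_{\cdot j},Y_{\cdot j'})$ are exactly the $P_0$ and $P_1$ above. Choose the hypothesis by a fair coin. A pairwise estimator then errs by at least $\rho/64$ at each such entry with probability at least $1/2-o(1)$. The counting argument in (1) completes the proof. ∎

### S3 Proof of Theorem 2

The term $\sqrt{p/n}$ is classical. Take zero mean and $\Phi=\lambda uu^\top$, where $u$ ranges over $e^{cp}$ unit vectors whose projections $uu^\top$ are $1/2$-separated in spectral norm. The Kullback–Leibler divergence from the model with $\Phi=0$ is at most $n\lambda^2/4$. Fano's inequality applies when $\lambda$ is a small multiple of $\sqrt{p/n}$.

The other term is larger only if $k\ge\sqrt{n/L}$, which we now assume. Put
$$\pi=\tfrac14\sqrt{L/p},\qquad H=\lfloor k/(2\pi)\rfloor,\qquad \theta_h=b_h/\sqrt{2n},$$
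where the entries of the vectors $b_h\in\{0,1\}^p$ are independent Bernoulli$(\pi)$ variables. Random supports of size near $\sqrt p$ are familiar from sparse detection (Baraud, 2002).

We have $k/4\le H\pi\le k/2$ and $H\le2k\sqrt{p/L}\le\min(q^{1/4},2n/L)$. Also $0\le T\le p/(2n)\le1/2$, and
$$\mathbb Ee^{nT}=\{1+\pi^2(e^{1/2}-1)\}^p\le e^{p\pi^2}=q^{1/16}.$$
Lemma 1 gives $\operatorname{TV}(P_0,P_1)=o(1)$.

By binomial tail bounds, with probability tending to one,
$$\max_j\sum_hb_{hj}\le k,\qquad \max_h\|b_h\|_1\le2\sqrt{pL},\qquad \sum_h\|b_h\|_1\ge Hp\pi/2.$$
The respective failure probabilities are at most $pe^{-k/6}$, $H4^{-L}$ and $e^{-kp/32}$.

The first inequality makes each row of $\Gamma$ $k$-sparse. The first two bound every row sum of $\Phi$ by $k\sqrt{pL}/n\le1$. Both priors therefore put mass $1-o(1)$ on $\mathcal P$. The third inequality and Cauchy–Schwarz give
$$\|\Phi\|_2\ge\frac{\mathbf 1^\top\Phi\mathbf 1}{p}=\frac{\sum_h\|b_h\|_1^2}{2np}\ge\frac{Hp\pi^2}{8n}\ge\frac{k\sqrt{pL}}{128n}.$$

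Under $P_0$, $B_1=B_0-I=0$. Under $P_1$, $B_1=B_0-I=\Phi/2$. The two error probabilities of any test sum to at least $1-o(1)$. Testing by the size of $\|\hat B_1\|_2$, or of $\|\hat B_0-I\|_2$, proves (1).

For (2), fix $j\ne j'$. The variable $2n\Phi_{jj'}$ is binomial with mean $H\pi^2\ge k\sqrt{L/p}/16\to\infty$. Hence, under $P_1$, $B_{1,jj'}\ge k\sqrt{L/p}/(128n)$ with probability $1-o(1)$. Under the equal mixture of the priors, any estimator errs at this entry by half that amount with probability at least $1/2-o(1)$. Average over the entries. ∎

### S4 Auxiliary results

We use two standard consequences of net arguments and Bernstein's inequality (Vershynin, 2018, Chapters 2 and 4).

**(F1)** Let $\psi$ be a centered random linear form on a Euclidean space of dimension $d$, with $\|\psi(g)\|_{\psi_2}\le C\|g\|$ for each fixed $g$. Its norm is at most $C\sqrt{d+y}$ with probability at least $1-2e^{-y}$. The same holds for bilinear forms, with $d$ the sum of the two dimensions.

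**(F2)** Let $(a_i,\xi_i)$ be independent, with $|a_i|\le2$ and $\xi_i\in\mathbb R^d$ of bounded sub-Gaussian norm. If $d+y\le Cn$, then $n^{-1}\sum_ia_i\xi_i\xi_i^\top$ is within $C\sqrt{(d+y)/n}$ of its mean in spectral norm, with probability at least $1-2e^{-y}$.

We also use the sparse eigenvalue bound of Rudelson and Zhou (2013).

**(F3)** Suppose the rows of $X$ are i.i.d., have entries bounded by one, and have second-moment matrix at least $\phi_0^{-1}I$. If $n\ge CtL\log^3(CtL)$, then $\|Xv\|_2^2\ge cn\|v\|_2^2$ for all $t$-sparse $v$, with probability at least $1-2e^{-cn/t}$.

The next lemma is Maurey's sampling argument (Pisier, 1981).

**Lemma 2.** *Let $\|\cdot\|$ be a Hilbert seminorm, and let $f=\sum_av_af_a$ with $\|f_a\|\le\sigma$. Suppose a linear form satisfies $|\psi(g)|\le\kappa\|g\|$ on the span of any $m$ or fewer of the $f_a$. Then*
$$|\psi(f)|\le\kappa\big(\|f\|^2+\sigma^2\|v\|_1^2/m\big)^{1/2}.$$

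*Proof.* Let $g$ be the average of $m$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_a)f_a$ with probability $|v_a|/\|v\|_1$. Then $\mathbb Eg=f$ and $\mathbb E\|g\|^2\le\|f\|^2+\sigma^2\|v\|_1^2/m$. Now use $|\psi(f)|\le\kappa\,\mathbb E\|g\|$. ∎

**Lemma 3.** *Under Assumptions 1–3, $Z$ satisfies (5) with probability tending to one. If $r\rho\log^3n\to0$, the same holds for (6).*

*Proof.* Condition on $X$. For $t\le q$, the set $\mathcal V_t$ is a union of at most $q^t$ subspaces of dimension at most $t+1$. Apply (F1), with $y=CtL$, to $f^\top Z_{\cdot j}$ and to $f^\top W_lZu$ on each subspace. A union bound over the subspaces, $j$, $l$ and $t$ gives (5). Larger $t$ add no constraint.

For (6), apply (F3) with sparsity $2\max(k,r)+1$. Centering changes only the intercept, so we also have
$$\|\tilde Xb\|_2^2\ge cn\|b\|_2^2\quad\text{for all $2r$-sparse }b\in\mathbb R^q. \tag{S2}$$

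Fix $U=\tilde Xb$ as in (6), scaled so that $\|U\|_F^2=n$, and let $a_i$ be the norm of its $i$th row. By (S2), $\|b\|_F\le C$, and so $a_i^2\le8r\|b\|_F^2\le Cr$. Define
$$\|g\|_U^2=\sum_ia_i^2g_i^2,\qquad \psi(g)=\sum_{i,j}g_iU_{ij}Z_{ij}.$$
Then $\|\psi(g)\|_{\psi_2}\le C\|g\|_U$. Put $m=\lceil k/r\rceil$. By (F1) and a union bound, with probability at least $1-2e^{-y}$,
$$|\psi(g)|\le C\sqrt{mL+y}\,\|g\|_U$$
on the span of any $m$ columns of $X$.

Every column of $X$ has squared seminorm at most $n$. If $f=Xv\in\mathcal V_{2k}$ and $\|f\|_2=1$, then $\|f\|_U^2\le Cr$ and, by (F3), $\|v\|_1^2\le Ck/n$. Lemma 2 gives, for all such $f$ at once,
$$|\psi(f)|\le C\sqrt{mL+y}\,\sqrt{r+k/m}\le C\sqrt{(k+r)L+ry}.$$

The supremum over $f$ is a seminorm in $U$. For each of the at most $q^{2t}$ supports of size $t$ for $b$, it therefore suffices to consider a $1/2$-net with at most $5^t$ points. Take $y=CtL$ and sum over nets, supports and $t$. This proves (6). ∎

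### S5 Proof of Theorem 3

(1) By Lemma 3 the true mean is feasible, so both $Z$ and $\hat Z$ satisfy (5). The columns of $D=\hat Z-Z$ lie in $\mathcal V_{2k}$. Taking $f=D_{\cdot j}$ in the first inequality of (5), for both matrices, gives
$$\|D_{\cdot j}\|_2^2\le CkL. \tag{S3}$$
Moreover,
$$n(\hat S_l-S_l)=D^\top W_l\hat Z+Z^\top W_lD. \tag{S4}$$
By (5) and (S3), every row of the first term and every column of the second has norm at most $C\sqrt{kL(kL+p)}$. This gives the Frobenius bound.

For the spectral bound, put $m=\lceil\sqrt p\rceil$ and $h=\sqrt p\,kL+p$. Any combination of $m$ columns of $D$ lies in $\mathcal V_{2km}$. For unit vectors $u,u'$, apply Lemma 2 to $f=Du$, using $\|u\|_1^2\le p$. For $R\in\{Z,\hat Z\}$ we obtain
$$|u^\top D^\top W_lRu'|\le C\sqrt h\,(\|D\|_2^2+h)^{1/2}.$$
Take $l=0$ and subtract the two choices of $R$. Then $\|D\|_2^2\le C\sqrt h(\|D\|_2^2+h)^{1/2}$, so $\|D\|_2^2\le Ch$. Both terms in (S4) therefore have spectral norm at most $Ch$.

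(2) Now both $Z$ and $\hat Z$ also satisfy (6). Put
$$\Delta_l=\hat B_l-B_l,\qquad \Delta(i)=\sum_{l\ge1}\tilde x_{il}\Delta_l,\qquad Q^2=n^{-1}\sum_i\|\Delta(i)\|_F^2.$$
By (S2), $\sum_l\|\Delta_l\|_F^2\le CQ^2$. The matrices $\Delta(i)$ are symmetric and sum to zero, so optimality in (7) gives
$$\frac{Q^2}{2}\le\frac1n\sum_i\langle\Delta(i),z_iz_i^\top-\Sigma(x_i)\rangle+\frac1n\sum_{i,j,j'}D_{ij}\,\Delta_{jj'}(i)\,(\hat Z+Z)_{ij'}. \tag{S5}$$

By Bernstein's inequality, every entry of every matrix $n^{-1}\sum_i\tilde x_{il}\{z_iz_i^\top-\Sigma(x_i)\}$ has magnitude at most $C\sqrt{L/n}$, with probability tending to one. The $\Delta_l$ have at most $2s$ nonzero entries in total. The first term of (S5) is therefore at most $C\sqrt{sL/n}\,Q$.

Let $t_j$ count the nonzero entries in the $j$th rows of all the $\Delta_l$. Then $\sum_jt_j\le2s$, and at most $\min(2s,p)$ of the $t_j$ are positive. For each such $j$, apply (6) with $f=D_{\cdot j}$ and $U^{(j)}_{ij'}=\Delta_{jj'}(i)$. Since $\sum_j\|U^{(j)}\|_F^2=nQ^2$, (S3) and Cauchy–Schwarz bound the second term of (S5) by
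$$C\sqrt\rho\,\Big\{\sum_{j:\,t_j>0}\frac{(k+rt_j)L}{n}\Big\}^{1/2}Q\le C\Big\{\min(s,p)\rho^2+r\rho\,\frac{sL}{n}\Big\}^{1/2}Q.$$
As $r\rho\le1$ for large $n$, part (2) follows.

(3) For $l\ge1$, $\mathbb E(S_l\mid X)=\sum_{l'}\hat\Theta_{ll'}B_{l'}$. By (F2) and part (1), criterion (8) at the truth is at most $\eta=C\{\sqrt{(p+L)/n}+\sqrt p\,\rho\}$. For a unit vector $u$, the vector with entries $b_l=u^\top(\hat B_l-B_l)u$ is $2r$-sparse and satisfies $\|\hat\Theta b\|_\infty\le2\eta$. By (S2),
$$c\|b\|_2^2\le b^\top\hat\Theta b\le2\eta\sqrt{2r}\,\|b\|_2.$$
Taking the supremum over $u$ completes the proof. ∎

### S6 Proof of Theorem 4

We analyze each step conditionally on the folds already used. Each of the finitely many events below has probability tending to one. Let $\Delta=A-\hat A$ be the current error, and let $G$ be $\Delta$ with the columns in $\mathcal H$ set to zero.

*Step 1.* The rows $X_i$ are sub-Gaussian with a well-conditioned second-moment matrix, and $\rho$ is small. The restricted eigenvalue condition therefore holds (Rudelson and Zhou, 2013). All correlations between covariates and errors are at most $C\sqrt{L/n}$. The lasso bound of Bickel et al. (2009) then gives squared error at most $C\rho$ for every response. Keeping the $k+1$ largest coefficients at most doubles the error norm.

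Later steps change only columns in $\mathcal H$. At all times, therefore, each row of $G$ has at most $4k$ nonzero entries, and
$$\|G\|_F^2\le Cp\rho\le C\sqrt{pL},\qquad \|G\|_2^2\le4k\max_l\|G_{\cdot l}\|_2^2. \tag{S6}$$
The second bound follows by summing $(G_{\cdot l}^\top u)^2\le\|G_{\cdot l}\|_2^2\sum_{j:G_{jl}\ne0}u_j^2$ over $l$.

We show that each pass through Steps 2 and 3 preserves
$$|\mathcal H|\le Ck\sqrt{pL},\qquad \Delta\Delta^\top\preceq C\Big(\frac{p+|\mathcal H|}{n}I+GG^\top\Big). \tag{S7}$$
Both statements hold after Step 1.

*Step 2.* Put $V=I+GG^\top$. Since $\mathbb EX_iX_i^\top$ is diagonal, $\hat c_l$ and $\hat c_l'$ have mean $c_l=\mathbb E(x_{il}^2)\Delta_{\cdot l}$. Let $\eta,\eta'$ be their independent centered parts. By (S7) and $|x_{il}|\le1$,
$$\mathbb E\exp(u^\top\eta)\le\exp(Cu^\top Vu/n),$$
and likewise for $\eta'$. Applying this twice, with an auxiliary standard Gaussian vector $g$, gives
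$$\mathbb Ee^{a\eta^\top\eta'}\le\mathbb Ee^{Ca^2\eta^\top V\eta/n}\le\mathbb Ee^{Ca^2g^\top V^2g/n^2}\le e^{Ca^2\|V\|_F^2/n^2}\qquad\text{for }|a|\le cn/\|V\|_2 .$$

Let $\omega=(\|V\|_F\sqrt L+\|V\|_2L)/n$. Simultaneously over $l$, we get $|\eta^\top\eta'|\le C\omega$ and $|c_l^\top(\eta+\eta')|\le C\|c_l\|_2\sqrt\omega$. If $\tau$ is at least a large multiple of $\omega$, then
$$\big|\hat c_l^\top\hat c_l'-\|c_l\|_2^2\big|\le\tfrac12\|c_l\|_2^2+\tfrac12\tau.$$

Newly selected columns thus have $\|c_l\|_2^2\ge\tau/3$. Their number is at most $3\|G\|_F^2/\tau\le Ck\sqrt{pL}$. Columns that remain unselected have $\|c_l\|_2^2\le3\tau$. By (S6), the updated $G$ satisfies
$$\|G\|_2^2\le Ck\tau. \tag{S8}$$

*Step 3.* In this paragraph, $X$ and $Z$ refer to the regression fold. After the update, the transposed error on the selected columns is
$$-(X_{\mathcal H}^\top X_{\mathcal H})^{-1}X_{\mathcal H}^\top(Z+XG^\top).$$
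Since $|\mathcal H|/n$ is small, (F2) gives $X_{\mathcal H}^\top X_{\mathcal H}\succeq cnI$. By (F1), the projection of $Z$ onto the span of $X_{\mathcal H}$ has squared spectral norm at most $C(p+|\mathcal H|)$. By (F2) on the row space of $G$, which has dimension at most $p$, we have $\|XG^\top u\|_2^2\le Cn\|G^\top u\|_2^2$ for all $u$. These three bounds restore (S7).

*The thresholds.* In the first pass, (S6) gives $\omega\le CL\sqrt{pL}/n$, so $\tau_1$ is large enough. After that pass, (S8) gives $\|G\|_2^2\le CL$. Since $p\ge L^3$, the second pass starts with
$$\|V\|_2L\le CL^2\le C\sqrt{pL},\qquad \|V\|_F\le\sqrt p+\|G\|_2\|G\|_F\le C\sqrt p.$$
Hence $\omega\le C\sqrt{pL}/n$, and $\tau_2$ is large enough. At the end, (S7) and (S8) give
$$\|\Delta\|_2^2\le C(p+k\sqrt{pL})/n.$$

*Step 4.* The vectors $\hat z_i=z_i+\Delta X_i$ have bounded sub-Gaussian norm, and
$$\mathbb E(x_{il}\hat z_i\hat z_i^\top)=\mathbb E(x_{il}^2)B_l+\Delta\,\mathbb E(x_{il}X_iX_i^\top)\,\Delta^\top.$$
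The last term has norm at most $\|\Delta\|_2^2$, because $|x_{il}|\le1$ and $\mathbb EX_iX_i^\top\preceq I$. By (F2), the sample averages are within $C\sqrt{p/n}$ of these means, for all $l$. The averages of $x_{il}^2$ are within $C\sqrt{L/n}$ of $\mathbb Ex_{il}^2\ge1/\phi_0$. Finally, $\mathbb E(x_{il}^2)B_l=\mathbb E(x_{il}z_iz_i^\top)$ gives $\|B_l\|_2\le C$. Dividing the two averages proves the theorem. ∎

### S7 Proof of Theorem 5

(1) Use the two-response construction of Section S2, with independent noise for the other responses. The interval contains $0$ with $P_0$-probability at least $1-\alpha$, and hence with $P_1$-probability at least $1-\alpha-o(1)$. It also contains $\rho/32$ with $P_1$-probability at least $1-\alpha$. It therefore contains both points with the stated probability.

(2) For uncorrelated covariates, each entry of $n^{-1}\sum_ix_{i1}z_iz_i^\top$ has mean $\mathbb E(x_{i1}^2)B_{1,jj'}$ and variance at most $C/n$. The sample mean of $x_{i1}$ and the difference $\hat\Theta_{11}-\mathbb Ex_{i1}^2$ are $O_P(n^{-1/2})$, while $\|S_0\|_F+\|B_1\|_F=O_P(p)$. Together with Theorem 3(1), this gives, uniformly over the class,
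$$p^{-1}\|\hat S_1/\hat\Theta_{11}-B_1\|_F=O_P(n^{-1/2}+\rho/\sqrt p)=O_P(n^{-1/2}).$$
The fraction of entries with error above $C_\alpha/\sqrt n$ is thus at most $\min\{1,O_P(1)/C_\alpha^2\}$. Its expectation is at most $\alpha$ for large $C_\alpha$.

(3) Put $k'=\min(k,\lfloor n/\sqrt{pL}\rfloor)$. The hypotheses imply $k'\sqrt{L/p}/\sqrt n\to\infty$. Apply Theorem 2(2), with sparsity $k'$, to the midpoints of the intervals. An interval of length $O(n^{-1/2})$ cannot cover an entry at which its midpoint errs by $ck'\sqrt{L/p}/n$. ∎
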